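# Adversarial Training as an Order-Optimal Regularization of Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned reconstruction methods are mostly analysed on their training distribution, whereas regularization theory asks for guarantees for each individual solution. Burger, Kabri, Kutyniok, Lee and Weigand proved that a spectral architecture trained against norm-bounded adversaries converges in the mean over the training distribution. They did not obtain a rate. We show that the learned filter always lies between two explicit filters of cut-off type. As a consequence, if the training data excite every singular vector, adversarial training converges for every solution. If the adversarial budget is chosen by a discrepancy principle, it is order optimal on all source sets, without saturation and regardless of the smoothness of the training data. A single training sample can suffice. We also determine the risk on the training distribution up to a factor of two. Finally, under a $p$-th moment condition, training on $m$ samples has a relative excess risk of order $m^{-(1/2-1/p)}$, uniformly in the operator and the noise level, and this order is sharp.

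## 1 Introduction

Data-driven methods for inverse problems are often applied to solutions that differ from their training data. It is therefore important to know whether they are regularization methods in the classical sense (cf. [2]), and how their accuracy compares with that of handcrafted methods. Spectral architectures, which learn one coefficient per singular value of the forward operator, allow these questions to be studied in infinite dimensions (cf. [3, 4, 5]).

Our starting point is the result of Burger, Kabri, Kutyniok, Lee and Weigand [1, Section 6] that adversarial training of such an architecture is a convergent regularization. For perturbations bounded in norm, they prove that minimizers exist and that the error tends to zero in the mean over the training distribution [1, Corollary 9 and Lemma 10]. To describe the minimizers and to treat other test distributions, they pass to a different adversary, which is bounded coefficientwise [1, Theorems 13 and 14]. Their convergence rates [1, Theorems 2 and 3] concern training with the mean squared error and depend on the smoothness of the training data.

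We keep the norm-bounded adversary and show that every learned filter satisfies
$$\min\{1,r^2\sigma_n^2\}\le\sigma_ng_n\le\min\{1,r\sigma_n\},\qquad r=\|g\|_\infty,$$
at each singular value $\sigma_n$ excited by the data. This leads to our main result, Theorem 6. It gives convergence for every solution. It also shows that, with a discrepancy principle for the budget, the error is within a constant factor of the worst-case error of the best filter for the unknown solution. The constant does not depend on the training data. Neither supervised training with white noise nor the coefficientwise adversary has this property (Remark 3). Even convergence can fail when general linear maps replace the spectral architecture (Theorem 7).

Apart from [1], the closest work is that of Krainovic, Soltanolkotabi and Heckel [6]. For finite-dimensional Gaussian signals, they find the asymptotically optimal robust symmetric linear denoiser and conjecture a filter for general operators. We use their dual formulation of the inner maximization. Van Maarschalkerwaart et al. [7] bound a distributionally robust risk by a Lipschitz penalty and observe numerically that learned linear reconstructions resemble a truncated singular value decomposition. The inequalities above prove a statement of this kind for the model of [1]. Regularizing effects of adversarial training in regression with scalar output are studied in [8]. Oracle inequalities for the parameter choice in handcrafted methods are classical (cf. [9]). As far as we know, neither the distribution-free description of the learned filters nor their order optimality has been established before.

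We also study training on finitely many samples. Sample error bounds are available for learned Tikhonov regularizers [10] and learned regularization parameters [11]. For adversarial training we prove a multiplicative bound that is uniform in the noise level, together with a matching lower bound.

The next section fixes the setting. The longer proofs are collected in the appendices.

## 2 Adversarially trained spectral regularizations

Let $A:X\to Y$ be a compact linear operator of infinite rank between real separable Hilbert spaces. Let $(u_n,v_n,\sigma_n)_{n\in\mathbb N}$ be its singular system, with $\sigma_1\ge\sigma_2\ge\dots>0$. The task is to recover $A^\dagger Ax$ from
$$y^\delta=Ax+\varepsilon,\qquad\|\varepsilon\|\le\delta .$$
Replacing $X$ by $\mathcal N(A)^\perp$, we assume that $A$ is injective, and we write $x_n=\langle x,u_n\rangle$. A filter $g\in\ell^\infty$ defines the reconstruction operator
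$$R[g]y=\sum_n g_n\langle y,v_n\rangle u_n,\qquad\|R[g]\|=\|g\|_\infty. \tag{1}$$

### 2.1 Classical notions of optimality

We call $M\subset X$ *solid* if $x\in M$ and $|h_n|\le|x_n|$ for all $n$ imply $h\in M$. On a solid set, the worst-case error of any map $Y\to X$ is at least
$$\Omega(\delta,M)=\sup\{\|h\|: h\in M,\ \|Ah\|\le\delta\},$$
because $h$ and $-h$ are both compatible with the data $0$. A method is *order optimal* on $M$ if its error is bounded by a constant multiple of $\Omega(\delta,M)$. The source sets $\chi_{\mu,\rho}=\{(A^*A)^\mu w:\|w\|\le\rho\}$ are solid, and Hölder's inequality gives (cf. [2, Section 3.2])
$$\Omega(\delta,\chi_{\mu,\rho})\le\rho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}. \tag{2}$$

### 2.2 The training problem

The adversarial loss of a filter at a solution $x$ is
$$L_\delta(g,x)=\sup_{\|\varepsilon\|\le\delta}\|R[g](Ax+\varepsilon)-x\|^2. \tag{3}$$
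Throughout, $P_x$ is a distribution on $X$ with $\mathbb E\|x\|^2<\infty$, and $\Pi_n=\mathbb E\,x_n^2$. Empirical distributions are included. Adversarial training with budget $\beta>0$ is the problem
$$F_\beta^*=\min_{g\in\ell^\infty}F_\beta(g),\qquad F_\beta(g)=\mathbb E_{x\sim P_x}L_\beta(g,x). \tag{4}$$
The minimum is attained [1, Corollary 9]. We denote by $g^\beta$ an arbitrary minimizer and set $R_\beta=R[g^\beta]$ and $r_\beta=\|g^\beta\|_\infty$.

The loss is convex in $g$. With $b=x-R[g]Ax$, that is, $b_n=(1-\sigma_ng_n)x_n$, it can be written as
$$L_\delta(g,x)=\sup_{\|e\|_{\ell^2}\le\delta}\sum_n(|b_n|+|g_ne_n|)^2 .$$
Hence it is nondecreasing in each $|x_n|$, and $L_\delta\le L_{t\delta}\le t^2L_\delta$ for $t\ge1$. Averaging over $\pm\varepsilon$ and using the triangle inequality gives
$$\|b\|^2+\delta^2\|R[g]\|^2\le L_\delta(g,x)\le\big(\|b\|+\delta\|R[g]\|\big)^2. \tag{5}$$
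The same argument applies to any bounded linear operator in place of $R[g]$. In particular, with $r=\|g\|_\infty$,
$$\beta^2r^2+\sum_n(1-r\sigma_n)_+^2\Pi_n\le F_\beta(g). \tag{6}$$

## 3 Structure of the learned filters

The norm constraint in (3) couples all coefficients. They can be separated by a Lagrange multiplier, as was done in finite dimensions in [6]. For $\lambda>0$ and $t^2\le\lambda$, let
$$\phi_n(t,\lambda)=\sup_{e\in\mathbb R}\big\{(1-\sigma_nt-te)^2-\lambda e^2\big\}=\frac{\lambda(1-\sigma_nt)^2}{\lambda-t^2}.$$
We use the conventions $0/0=0$, $0\cdot\infty=0$, and $c/0=\infty$ for $c>0$.

**Lemma 1.** *Let $\delta>0$ and $r=\|g\|_\infty>0$. Then*
$$L_\delta(g,x)=\min_{\lambda\ge r^2}\Big\{\lambda\delta^2+\sum_nx_n^2\phi_n(g_n,\lambda)\Big\}. \tag{7}$$
*Moreover, including the case $r=0$,*
$$L_\delta(g,x)=\|b\|^2+\delta^2r^2+\int_0^\infty\min\Big\{\delta^2,\sum_n\frac{g_n^2b_n^2}{(t+r^2-g_n^2)^2}\Big\}\,dt. \tag{8}$$

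*Proof.* See Appendix A. ∎

The optimal multiplier depends on $x$, so the minimum in (7) cannot be exchanged with the expectation in (4). However, all multipliers are at least $r^2$. This is enough to find a modification of $g$ that improves the loss for all $x$ simultaneously.

**Definition 1 (Cut-off type).** A filter $g$ with $r=\|g\|_\infty$ is of *cut-off type* if, for all $n$,
$$\min\{1,r^2\sigma_n^2\}\le\sigma_ng_n\le\min\{1,r\sigma_n\}. \tag{9}$$

Such a filter inverts all singular values $\sigma_n\ge1/r$ exactly, and it satisfies
$$(1-r\sigma_n)_+\le1-\sigma_ng_n\le2(1-r\sigma_n)_+. \tag{10}$$

**Theorem 2.** *Let $g\in\ell^\infty$ and $r=\|g\|_\infty$, and define*
$$\tilde g_n=\begin{cases}1/\sigma_n&\text{if }r\sigma_n\ge1,\\ \max\{g_n,r^2\sigma_n\}&\text{if }r\sigma_n<1.\end{cases}$$
*Then $\tilde g$ is of cut-off type, and for all $x\in X$ and $\delta>0$,*
$$L_\delta(\tilde g,x)\le L_\delta(g,x)-\sum_{n:\,r\sigma_n\ge1}(1-\sigma_ng_n)^2x_n^2. \tag{11}$$
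*If $x_n\ne0$ and $\tilde g_n\ne g_n$ for some $n$, then $L_\delta(\tilde g,x)<L_\delta(g,x)$.*

*Consequently, every minimizer of (4) satisfies (9) at each $n$ with $\Pi_n>0$, and a minimizer of cut-off type always exists.*

*Proof.* If $r=0$, then $\tilde g=g=0$ and there is nothing to prove. Let $r>0$. The filter $\tilde g$ has entries in $(0,r]$ and satisfies (9) with the number $r$. It therefore also satisfies (9) with its own norm.

Fix $x$, and let $\lambda\ge r^2$ attain the minimum in (7) for $g$. This multiplier is admissible for $\tilde g$, so it suffices to compare the summands with $x_n\ne0$. For these, $\phi_n(g_n,\lambda)$ is finite.

If $r\sigma_n\ge1$, then $\phi_n(\tilde g_n,\lambda)=0$, whereas $\phi_n(g_n,\lambda)\ge(1-\sigma_ng_n)^2$.

If $r\sigma_n<1$ and $\tilde g_n\ne g_n$, then $-\sqrt\lambda<g_n<\tilde g_n=r^2\sigma_n<\sqrt\lambda$. For $g_n\le t<r^2\sigma_n$ we have $\sigma_nt<1$ and $t<\lambda\sigma_n$. Hence
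$$\partial_t\phi_n(t,\lambda)=\frac{2\lambda(1-\sigma_nt)(t-\lambda\sigma_n)}{(\lambda-t^2)^2}<0,$$
and the summand strictly decreases. This proves (11) and the assertion about strict inequality.

If $g$ minimizes (4), then so does $\tilde g$. If in addition $\Pi_n>0$, then $x_n\ne0$ with positive probability, which forces $g_n=\tilde g_n$. ∎

**Remark 1.** By (5) and (10), a filter of cut-off type satisfies
$$Q\le L_\delta(g,x)\le5Q,\qquad Q=\delta^2r^2+\sum_n(1-r\sigma_n)_+^2x_n^2 .$$
Up to this factor, the training data influence the loss at every test solution only through the single number $r$.

## 4 Convergence rates over the training distribution

We first solve the training problem for one sample. Its value defines the *oracle error*
$$\omega(x,\delta)=\min_{g\in\ell^\infty}L_\delta(g,x)^{1/2},$$
which is the worst-case error of the best filter designed with knowledge of $x$. The solution involves the filters
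$$f_n^\lambda=\min\{\lambda\sigma_n,1/\sigma_n\},\qquad\lambda>0 .$$
These are the modified Tikhonov filters of [12], and they are also the noise-free case of the filter conjectured in [6]. Since $\|f^\lambda\|_\infty^2\le\lambda$ and $\phi_n(f_n^\lambda,\lambda)=(1-\lambda\sigma_n^2)_+$, Lemma 1 gives
$$L_\delta(f^\lambda,x)\le\lambda\delta^2+\sum_n(1-\lambda\sigma_n^2)_+x_n^2. \tag{12}$$
The following duality is of the kind familiar from optimal recovery (cf. [13]).

**Lemma 3.** *For $x\in X$ and $\delta>0$,*
$$\begin{aligned}\omega(x,\delta)^2&=\max\{\|h\|^2:\ |h_n|\le|x_n|\text{ for all }n,\ \|Ah\|\le\delta\}\\&=\inf_{\lambda>0}\Big\{\lambda\delta^2+\sum_n(1-\lambda\sigma_n^2)_+x_n^2\Big\}.\end{aligned} \tag{13}$$
*If $\|Ax\|>\delta$, let $N=N(x,\delta)$ be determined by*
$$\sum_{n>N}\sigma_n^2x_n^2\le\delta^2<\sum_{n\ge N}\sigma_n^2x_n^2 .$$
*Then $f^\lambda$ with $\lambda=\sigma_N^{-2}$ minimizes $L_\delta(\cdot,x)$, and $\omega(x,\delta)\ge\delta/\sigma_N$.*

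*Proof.* For feasible $h$ and any $g$, the perturbation $-Ah$ shows that $\|h\|^2\le L_\delta(g,h)\le L_\delta(g,x)$. Together with (12), this places $\omega(x,\delta)^2$ between the two expressions in (13).

If $\|Ax\|\le\delta$, they agree, as is seen by taking $h=x$ and $\lambda\to0$. Otherwise, set $h_n=0$ for $n<N$ and $h_n=x_n$ for $n>N$, and choose $|h_N|\le|x_N|$ so that $\|Ah\|=\delta$. For $\lambda=\sigma_N^{-2}$ we obtain
$$\|h\|^2=\lambda\delta^2+\sum_n(1-\lambda\sigma_n^2)h_n^2=\lambda\delta^2+\sum_n(1-\lambda\sigma_n^2)_+x_n^2,$$
which proves all assertions. ∎

Choosing $\lambda=s^{-2}$ gives
$$\omega(x,\delta)^2\le\frac{\delta^2}{s^2}+\sum_{\sigma_n\le s}x_n^2\qquad(s>0). \tag{14}$$
In particular, $\omega(x,\delta)\to0$ as $\delta\to0$. By (13), we also have $\omega(x,\delta)\le\Omega(\delta,M)$ for every solid set $M$ containing $x$.

**Theorem 4.** *Let $\bar x=\sum_n\sqrt{\Pi_n}\,u_n$.*

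*(a) For every $\delta>0$,*
$$\tfrac12\,\omega(\bar x,\delta)^2\le F_\delta^*\le\omega(\bar x,\delta)^2 .$$

*(b) For every $\delta>0$ there is a distribution with the same second moments $\Pi_n$ under which every map $R:Y\to X$, linear or not, satisfies*
$$\mathbb E\sup_{\|\varepsilon\|\le\delta}\|R(Ax+\varepsilon)-x\|^2\ge\omega(\bar x,\delta)^2 .$$

*(c) Let $\mu>0$. If $x=(A^*A)^\mu w$ with $\mathbb E\|w\|^2\le\rho^2$, then $F_\delta^*\le\rho^{\frac2{2\mu+1}}\delta^{\frac{4\mu}{2\mu+1}}$. In general,*
$$F_\delta^*=O\big(\delta^{\frac{4\mu}{2\mu+1}}\big)\ \text{ as }\delta\to0\quad\Longleftrightarrow\quad\sum_{\sigma_n\le s}\Pi_n=O(s^{4\mu})\ \text{ as }s\to0 .$$

*Proof.* (a) Taking expectations in (12) gives the upper bound. For the lower bound, apply (5) twice. For every $g$,
$$\omega(\bar x,\delta)^2\le L_\delta(g,\bar x)\le2\sum_n(1-\sigma_ng_n)^2\Pi_n+2\delta^2\|g\|_\infty^2\le2F_\delta(g).$$

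(b) Let $h$ attain the maximum in (13) for $\bar x$, and set $z_n=(\Pi_n-h_n^2)^{1/2}$. Give probability $1/2$ to each of $z\pm h$. The second moments are $\Pi_n$, and both solutions are compatible with the data $Az$. The average of their squared distances from $R(Az)$ is at least $\|h\|^2$.

(c) In the first case $\bar x\in\chi_{\mu,\rho}$, and (2) applies. For the equivalence, let $T(s)=\sum_{\sigma_n\le s}\Pi_n$. Sufficiency of $T(s)=O(s^{4\mu})$ follows from (14) with $s=\delta^{1/(2\mu+1)}$.

Conversely, suppose the rate holds and $T(s)>0$. The vector $h=\sum_{\sigma_n\le s}\sqrt{\Pi_n}\,u_n$ satisfies $\|Ah\|\le s\sqrt{T(s)}$. For small $s$, (13) and (a) therefore yield
$$T(s)\le\omega\big(\bar x,s\sqrt{T(s)}\big)^2\le C\big(s^2T(s)\big)^{\frac{2\mu}{2\mu+1}},$$
that is, $T(s)\le C^{2\mu+1}s^{4\mu}$. ∎

**Remark 2.** The exponent in (c) is the one obtained for supervised training in [1, Theorem 3], but the noise models differ. There the noise is independent of $x$ and may be white. Here it is bounded in norm and may depend on $x$. Converse results in terms of spectral tails are classical for Tikhonov regularization (cf. [14]).

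## 5 Regularization beyond the training distribution

We now reconstruct an arbitrary solution, unrelated to $P_x$. Remark 1 suggests treating $r_\beta$ as the regularization parameter. Since minimizers need not be unique and $r_\beta$ can jump, we must show that varying the budget produces enough values of this parameter. The next lemma shows that no singular value is skipped.

**Lemma 5.** *Let $\Pi_n>0$ for all $n$. For any choice of minimizers, $r_\beta\to\infty$ and $\beta r_\beta\to0$ as $\beta\to0$. Moreover, every number $1/\sigma_N$ belongs to the closure of $\{r_\beta:\beta>0\}$.*

*Proof.* By Theorem 4, $F_\beta^*\to0$ as $\beta\to0$. Thus (6) gives $\beta r_\beta\to0$ and $\liminf_{\beta\to0}r_\beta\ge1/\sigma_n$ for each $n$. It also gives $r_\beta\to0$ as $\beta\to\infty$, because $F_\beta^*\le\mathbb E\|x\|^2$.

Suppose that $|r_\beta\sigma_N-1|\ge c$ for some $c\in(0,1)$ and all $\beta$. Then $(0,\infty)$ is the disjoint union of the nonempty sets
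$$I_-=\{\beta:r_\beta\sigma_N\le1-c\},\qquad I_+=\{\beta:r_\beta\sigma_N\ge1+c\}.$$
By connectedness, some $\beta_0>0$ belongs to the closure of both. The scaling inequalities for the loss imply
$$F_{\beta_0}(g^\beta)\le\max\{\beta/\beta_0,\beta_0/\beta\}^2F_{\beta_0}^* .$$
We can therefore choose minimizers $g^\pm$, with budgets in $I_\pm$, such that
$$F_{\beta_0}(g^\pm)<F_{\beta_0}^*+c^4\Pi_N/4 .$$
By convexity, the same inequality holds for $g=(1-\frac c2)g^++\frac c2g^-$. This filter satisfies
$$\sigma_N\|g\|_\infty\ge(1-\tfrac c2)(1+c)-\tfrac c2(1-c)=1 .$$
Theorem 2 gives $\sigma_Ng_N^+=1$, and hence
$$1-\sigma_Ng_N=\tfrac c2(1-\sigma_Ng_N^-)\ge c^2/2 .$$
Now (11) yields $F_{\beta_0}(\tilde g)\le F_{\beta_0}(g)-c^4\Pi_N/4<F_{\beta_0}^*$, a contradiction. ∎

Among the trained operators that fit the data, we select one of nearly minimal norm.

**Definition 2 (Discrepancy principle for the budget).** Fix $\tau>1$. If $\|y^\delta\|\le\tau\delta$, set $x^\delta=0$. Otherwise let
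$$D=\{\beta>0:\|AR_\beta y^\delta-y^\delta\|\le\tau\delta\},$$
choose any $\hat\beta\in D$ with $r_{\hat\beta}\le2\inf_{\beta\in D}r_\beta$, and set $x^\delta=R_{\hat\beta}y^\delta$.

**Theorem 6.** *Let $\Pi_n>0$ for all $n$, and let $(g^\beta)_{\beta>0}$ be arbitrary minimizers of (4).*

*(a) With the choice $\beta=\delta$, every $x\in X$ satisfies*
$$\lim_{\delta\to0}\ \sup_{\|\varepsilon\|\le\delta}\|R_\delta(Ax+\varepsilon)-x\|=0 .$$

*(b) For all $x\in X$, $\delta>0$ and $\|y^\delta-Ax\|\le\delta$, the choice in Definition 2 is possible, and*
$$\|x^\delta-x\|\le C_\tau\,\omega(x,\delta),\qquad C_\tau=\tau+1+\max\Big\{2,\frac4{\tau-1}\Big\}.$$
*In particular, the method is order optimal on every solid set. For $\tau=3$ and all $\mu,\rho>0$,*
$$\|x^\delta-x\|\le6\,\rho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}\qquad\text{whenever }x\in\chi_{\mu,\rho}.$$

*The hypothesis is necessary: if some $\Pi_k$ vanishes, there is a family of minimizers that is not convergent under any choice of the budget.*

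*Proof.* By Theorem 2, all $g^\beta$ are of cut-off type.

(a) By (5) and (9),
$$L_\delta(g^\delta,x)^{1/2}\le\delta r_\delta+\Big(\sum_{r_\delta\sigma_n<1}x_n^2\Big)^{1/2}.$$
Both terms tend to zero by Lemma 5.

(b) We use repeatedly that $\omega(x,t\delta)\le\max\{1,t\}\,\omega(x,\delta)$. If $\|y^\delta\|\le\tau\delta$, then $\|Ax\|\le(\tau+1)\delta$, and (13) gives $\|x\|\le(\tau+1)\omega(x,\delta)$.

Now let $\|y^\delta\|>\tau\delta$ and put $c=(\tau-1)/2$. Then $\|Ax\|>c\delta$, so $N=N(x,c\delta)$ is defined. By (9), $\|I-AR_\beta\|\le1$. Splitting the expansion of $Ax$ after the index $N$ and using (10), we find
$$\|(I-AR_\beta)y^\delta\|\le\delta+c\delta+2(1-r_\beta\sigma_N)_+\|Ax\| .$$
Since $1+c<\tau$, every budget with $r_\beta$ sufficiently close to $1/\sigma_N$ belongs to $D$. Lemma 5 shows that $D\ne\emptyset$ and $\inf_Dr_\beta\le1/\sigma_N$. The infimum is positive, because $(1-r_\beta\sigma_1)\|y^\delta\|\le\tau\delta$ on $D$. Hence $\hat\beta$ exists, and Lemma 3 gives
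$$\delta r_{\hat\beta}\le\frac{2\delta}{\sigma_N}\le\frac2c\,\omega(x,c\delta)\le\max\Big\{2,\frac2c\Big\}\,\omega(x,\delta).$$

The vector $b=x-R_{\hat\beta}Ax$ satisfies $|b_n|\le|x_n|$ and
$$\|Ab\|=\|(I-AR_{\hat\beta})Ax\|\le(\tau+1)\delta .$$
Thus $\|b\|\le(\tau+1)\omega(x,\delta)$ by (13). Since $\|x^\delta-x\|\le\|b\|+\delta r_{\hat\beta}$, the oracle inequality follows. The remaining claims in (b) follow from $\omega(x,\delta)\le\Omega(\delta,M)$ and (2).

Finally, if $\Pi_k=0$, setting $g_k^\beta=0$ does not increase $F_\beta$. The resulting minimizers have error at least one at $x=u_k$, for all budgets and all data. ∎

Theorem 6 applies to every finite training set in which each singular coefficient is nonzero for at least one sample. One sample with no vanishing coefficient is enough.

**Remark 3.** The other two spectral training methods in [1] behave differently. Let $\sigma_n=1/n$, and train on the single sample $z$ with $z_n=1/n$ for odd $n$ and $z_n=\mathrm e^{-n}$ for even $n$. Supervised training with white noise of variance $\alpha$, and the coefficientwise adversary with budget $\beta$, give respectively
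$$\sigma_ng_n=\frac{\sigma_n^2z_n^2}{\sigma_n^2z_n^2+\alpha}\qquad\text{and}\qquad\sigma_ng_n=\mathbf 1_{\{\sigma_nz_n>\beta\}}$$
(see [1, Section 3.2 and Theorem 13]). Both expressions are nondecreasing in $\sigma_nz_n$.

For $\delta<1$, let $k$ be the least odd integer with $k\ge1/\delta$, and let $n$ be the least even integer with $\mathrm e^{-n}\le k^{-2}$. Then $\delta g_k\ge\sigma_kg_k\ge\sigma_ng_n$. For $x=n^{-2\mu}u_n\in\chi_{\mu,1}$ and $\varepsilon=\delta v_k$, the error is therefore at least
$$\max\{(1-\sigma_ng_n)n^{-2\mu},\ \sigma_ng_n\}\ge\tfrac12n^{-2\mu},$$
which is of order $(\log\frac1\delta)^{-2\mu}$. This holds however $\alpha$ or $\beta$ is chosen. With the same training sample, Theorem 6 gives the rate $\delta^{2\mu/(2\mu+1)}$.

### 5.1 General linear architectures

Enlarging the architecture can only decrease the optimal risk, so it preserves convergence in the mean over $P_x$. It need not preserve convergence for individual solutions.

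**Theorem 7.** *For every $A$ as above, there are a centred Gaussian distribution $P_x$ with injective covariance and budgets $\delta_k\to0$ with the following property. Suppose that the adversarial risk of $S_k\in\mathcal L(Y,X)$ at budget $\delta_k$ is at most twice the infimum over $\mathcal L(Y,X)$. Then $\sup_k\|S_kAx\|=\infty$ for some $x\in X$.*

*Proof.* Partition $\mathbb N$ into consecutive blocks $\{i_k,\dots,j_k\}$ with $j_k>i_k$ and $\sigma_{j_k}\le\sigma_{i_k}/k^2$. Set
$$z^k=u_{j_k}+u_{i_k}/k,\qquad c_k=1/k!,\qquad\delta_k=c_k\sigma_{i_k}/k^2 .$$
Let $P_x$ be the law of $\sum_kc_k(\gamma_kz^k+k^{-2}w^k)$. Here $\gamma_k$ is standard normal, and $w^k$ is a centred nondegenerate Gaussian vector in the span of the $k$-th block with $\mathbb E\|w^k\|^2=1$. All these variables are independent.

Consider the comparison operator
$$T_ky=\sum_{n<i_k}\sigma_n^{-1}\langle y,v_n\rangle u_n+k\sigma_{i_k}^{-1}\langle y,v_{i_k}\rangle z^k .$$
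We have $\|T_k\|\le\sqrt2\,k/\sigma_{i_k}$ and $\|T_kA\|\le\sqrt2\,k$. The operator $T_kA$ fixes $z^k$ and the earlier blocks, and it vanishes on the later blocks. By (5), the risk of $T_k$ is $O(c_k^2/k^2)$.

The lower bound in (5) and independence now give
$$c_k^2\|S_kAz^k-z^k\|^2+\delta_k^2\|S_k\|^2=O(c_k^2/k^2).$$
Hence $\|S_kAz^k\|\ge1-O(1/k)$ and $\|S_kAu_{j_k}\|\le\sigma_{j_k}\|S_k\|=O(1/k)$. Since $u_{i_k}=k(z^k-u_{j_k})$, it follows that $\|S_kA\|\ge k-O(1)$. The uniform boundedness principle concludes the proof. ∎

## 6 Training with finitely many samples

We return to the choice $\beta=\delta$ and ask how many samples are needed to approach the optimal risk. Let $x^1,\dots,x^m$ be independent samples from $P_x$, and let $\hat g$ be a measurably chosen minimizer of
$$\hat F_\delta(g)=\frac1m\sum_{i=1}^mL_\delta(g,x^i).$$
We assume that $P_x$ is not concentrated at zero, so that $F_\delta^*>0$. Since $F_\delta^*\to0$ as $\delta\to0$, we measure the relative excess risk
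$$\mathcal E(\hat g)=\min\Big\{1,\frac{F_\delta(\hat g)-F_\delta^*}{F_\delta^*}\Big\}.$$

**Assumption 1.** There are $p>2$ and $K\ge1$ such that $(\mathbb E|x_n|^p)^{1/p}\le K\,\Pi_n^{1/2}$ for all $n$.

This assumption requires neither independent coefficients nor a decay rate. We write
$$\eta=K\,m^{-(1/2-1/p)}.$$

**Theorem 8.** *Let Assumption 1 hold, and let $\hat g$ be of cut-off type. Then, for every $A$, $\delta>0$ and $m\ge1$,*
$$\mathbb E\,\mathcal E(\hat g)\le176\,p\,\eta .$$

*Proof.* See Appendix B. ∎

By Theorem 2, the condition on $\hat g$ only restricts coefficients that vanish in all samples, and it can always be met. For $0<t<1$, Markov's inequality gives $F_\delta(\hat g)\le(1+t)F_\delta^*$ with probability at least $1-176p\eta/t$. The required number of samples therefore does not grow as $\delta\to0$.

The dependence on both $m$ and $K$ is sharp, already for operators such as $\sigma_n=n^{-a}$ with $a>0$.

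**Theorem 9.** *There is a universal constant $c>0$ with the following property. Suppose that $\sigma_{n+1}/\sigma_n\to1$. For all $p>2$, $K\ge2$ and $m\ge1$, there are $\delta>0$ and a distribution satisfying Assumption 1 such that every choice of empirical minimizers satisfies*
$$\mathbb E\,\mathcal E(\hat g)\ge c\min\{1,\eta\}.$$

*Proof.* See Appendix C. ∎

**Remark 4.** Under a fourth moment condition, the sharp rate is thus $m^{-1/4}$, although each $\Pi_n$ can be estimated with relative error of order $m^{-1/2}$. In the example behind Theorem 9, a sample of small norm $\theta$ changes the adversarial loss by order $\theta$ rather than $\theta^2$, and the minimizer overfits such samples. The lower bound concerns empirical adversarial training. It makes no claim about other learning procedures.

## Appendix A

*Proof of Lemma 1.* The $n$-th coefficient of the error is $g_ne_n-b_n$, where $e_n=\langle\varepsilon,v_n\rangle$. The definition of $\phi_n$ shows that the loss is at most the expression in braces in (7), for every $\lambda\ge r^2$.

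For the converse, let
$$q(\lambda)=\sum_n\frac{g_n^2b_n^2}{(\lambda-g_n^2)^2}.$$
This function is continuous and nonincreasing on $(r^2,\infty)$. It tends to zero at infinity and to $q(r^2)\in[0,\infty]$ as $\lambda\downarrow r^2$. Let $\lambda_*$ be the least $\lambda\ge r^2$ with $q(\lambda)\le\delta^2$, and put $e_n^*=-g_nb_n/(\lambda_*-g_n^2)$. Then $\|e^*\|^2=q(\lambda_*)\le\delta^2$, and $b_n=0$ whenever $g_n^2=\lambda_*$. Completing squares gives, for $\|e\|=\delta$,
$$\sum_n(g_ne_n-b_n)^2=\lambda_*\delta^2+\sum_nx_n^2\phi_n(g_n,\lambda_*)-\sum_n(\lambda_*-g_n^2)(e_n-e_n^*)^2 .$$

If $\lambda_*>r^2$, then $\|e^*\|=\delta$, and we take $e=e^*$. If $\lambda_*=r^2$, we change one coefficient $e_k^*$ to obtain a vector of norm $\delta$. The last sum is then at most $4\delta^2(r^2-g_k^2)$, which is arbitrarily small for suitable $k$. This proves (7), with the minimum attained at $\lambda_*$.

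Finally, $x_n^2\phi_n(g_n,\lambda_*)=b_n^2+g_n^2b_n^2/(\lambda_*-g_n^2)$. Hence
$$L_\delta(g,x)=\|b\|^2+\delta^2r^2+\delta^2(\lambda_*-r^2)+\int_{\lambda_*}^\infty q(\lambda)\,d\lambda,$$
which is (8) by the definition of $\lambda_*$. For $g=0$, both sides of (8) equal $\|x\|^2$. ∎

## Appendix B

We prove Theorem 8 by estimating the sampling error under the integral in (8). We may assume $\eta\le1$. Write $P$ and $\hat P$ for integration with respect to $P_x$ and the empirical distribution, and let $\hat\Pi_n=\hat Px_n^2$. Set $\xi_n=x_n^2/\Pi_n$, with $\xi_n=0$ if $\Pi_n=0$. Assumption 1 gives
$$P(\xi_n-mt^2)_+\le K^p(mt^2)^{1-p/2}=\eta^pt^{2-p}\qquad(t>0). \tag{15}$$
The variable $\min\{\xi_n,m\eta^2\}$ has variance at most $m\eta^2$. Applying (15) with $t=\eta$ to the remainder, we obtain
$$\mathbb E|\hat\Pi_n-\Pi_n|\le(\eta+2\eta^2)\Pi_n\le3\eta\Pi_n. \tag{16}$$

For a bounded set $T\subset\mathbb R^m$, let $\operatorname{Rad}(T)=\mathbb E\sup_{t\in T}\frac1m\sum_i\zeta_it_i$, where the $\zeta_i$ are independent uniform signs. We use three standard facts [15, Chapter 26].

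- *Symmetrization.* For a uniformly bounded class of functions, $\mathbb E\sup_f(P-\hat P)f\le2\,\mathbb E\operatorname{Rad}(\{(f(x^i))_i\}_f)$.
- *Contraction.* Applying an $a$-Lipschitz function to every coordinate multiplies $\operatorname{Rad}$ by at most $a$.
- *Massart's lemma.* For finite $T\subset[0,1]^m$, $\operatorname{Rad}(T)\le\sqrt{2\log|T|/m}$.

The next lemma removes the dependence on the dimension. Its sampling argument is a Poisson variant of Maurey's empirical method [16].

**Lemma 10.** *Let $w_n\ge0$ with $\sum_nw_n\le1$. For $s>0$, define*
$$U_s=\sup_{0\le c_n\le w_n}(P-\hat P)\min\Big\{1,s^{-2}\sum_nc_n\xi_n\Big\}.$$
*Then $U_s\ge0$ and $\mathbb E\int_0^\infty U_s\,ds\le8p\eta$.*

*Proof.* Clearly $0\le U_s\le1$. The supremum may be restricted to finitely supported rational sequences, so it is measurable. Fix $s,t>0$ and put
$$B=ms^2t^2,\qquad\bar\xi_n=\min\{\xi_n,B\},\qquad V_c=s^{-2}\sum_nc_n\bar\xi_n .$$
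Truncation can only decrease the empirical means. By (15), it decreases the population means by at most $(\eta/s)^pt^{2-p}$. Thus
$$U_s\le(\eta/s)^pt^{2-p}+\sup_c(P-\hat P)\min\{1,V_c\}.$$
The map $z\mapsto\min\{1,-\log z\}$ is $\mathrm e$-Lipschitz on $(0,1]$. By symmetrization and contraction, the expectation of the last supremum is at most
$$2\mathrm e\;\mathbb E\sup_c\frac1m\sum_i\zeta_i\exp(-V_c(x^i)). \tag{17}$$

Let $J$ be an independent Poisson process on $\mathbb N$ with intensities $Bw_n/s^2$. It is a finite multiset with $\mathbb E|J|\le B/s^2=mt^2$. Given $c$, retain each point located at $n$ independently with probability $c_n/w_n$. The retained process $J_c$ is Poisson with intensities $Bc_n/s^2$. Hence, for each fixed $x$,
$$\exp(-V_c(x))=\mathbb E\prod_{n\in J_c}\big(1-\bar\xi_n(x)/B\big).$$
Since $J_c\subset J$, for fixed samples and signs we obtain
$$\sup_c\sum_i\zeta_i\exp(-V_c(x^i))\le\mathbb E_J\max_{S\subset J}\sum_i\zeta_i\prod_{n\in S}\big(1-\bar\xi_n(x^i)/B\big).$$
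There are at most $2^{|J|}$ choices of $S$, and the products lie in $[0,1]$. By Massart's lemma and Jensen's inequality, (17) is at most $2\mathrm e\sqrt{2\log2}\;t\le7t$.

The choice $t=(\eta/s)^{p/(p-1)}$ yields $\mathbb EU_s\le8(\eta/s)^{p/(p-1)}$. Using $U_s\le1$ for $s\le\eta$, we conclude that
$$\mathbb E\int_0^\infty U_s\,ds\le\eta+8(p-1)\eta\le8p\eta .\qquad∎$$

*Proof of Theorem 8.* We omit the subscript $\delta$. The function $H(r)=\sum_n(1-r\sigma_n)_+^2\Pi_n$ is continuous and nonincreasing, and it tends to zero. Let $r_0$ be the least $r\ge0$ with $H(r)\le4F^*$. Define
$$a_n=(1-r_0\sigma_n)_+^2,\qquad w_n=\frac{a_n\Pi_n}{4F^*},\qquad Z=\sum_na_n|\hat\Pi_n-\Pi_n| .$$
Then $\sum_nw_n\le1$, and $\mathbb EZ\le12\eta F^*$ by (16). Consider the deterministic class
$$\mathcal G=\big\{g:\ \delta^2\|g\|_\infty^2\le4F^*,\ (1-\sigma_ng_n)^2\le4a_n\text{ for all }n\big\}.$$

**Step 1: uniform deviation on $\mathcal G$.** For $g\in\mathcal G$, substitute $t=8F^*s/\delta^2$ in (8). For almost every $x$, the integral becomes
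$$8F^*\int_0^\infty\min\Big\{1,s^{-2}\sum_nc_n(g,s)\xi_n\Big\}\,ds,$$
where
$$c_n(g,s)=\frac{s^2g_n^2(1-\sigma_ng_n)^2\Pi_n}{\delta^2(8F^*s/\delta^2+r^2-g_n^2)^2}\le\frac{\delta^2g_n^2(1-\sigma_ng_n)^2\Pi_n}{(8F^*)^2}\le w_n .$$
The term $\delta^2r^2$ in (8) does not depend on $x$, and the term $\|b\|^2$ contributes at most $4Z$ to $F-\hat F$. Hence
$$\sup_{g\in\mathcal G}\big(F(g)-\hat F(g)\big)\le U:=4Z+8F^*\int_0^\infty U_s\,ds .$$
By Lemma 10, $\mathbb EU\le(48+64p)\eta F^*\le88p\eta F^*$.

**Step 2: the population minimizer.** Let $g^*$ be a minimizer of $F$ of cut-off type. By (6), $\delta^2\|g^*\|_\infty^2\le F^*$ and $\|g^*\|_\infty\ge r_0$. Thus (10) gives $g^*\in\mathcal G$. Put $W=(\hat F(g^*)-F^*)_+$. Since $\mathbb E\hat F(g^*)=F^*$,
$$\mathbb EW=\mathbb E\big(F^*-\hat F(g^*)\big)_+\le\mathbb EU .$$

**Step 3: the empirical minimizer.** Suppose that $U+W\le F^*$. Then $Z\le F^*/4$ and $\hat F(\hat g)\le\hat F(g^*)\le2F^*$. With $\hat r=\|\hat g\|_\infty$, the empirical version of (6) gives
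$$\delta^2\hat r^2+\sum_n(1-\hat r\sigma_n)_+^2\hat\Pi_n\le2F^* .$$
If $\hat r<r_0$, then $r_0>0$ and $H(r_0)=4F^*$. The sum would then be at least $\sum_na_n\hat\Pi_n\ge4F^*-Z>2F^*$, which is impossible. So $\hat r\ge r_0$, and (10) gives $\hat g\in\mathcal G$. Consequently,
$$F(\hat g)\le\hat F(\hat g)+U\le F^*+W+U .$$

We have shown that $\mathcal E(\hat g)\le(U+W)/F^*$ when $U+W\le F^*$. The same inequality is trivial otherwise. Taking expectations proves the theorem. ∎

## Appendix C

*Proof of Theorem 9.* Set $d=10^6m$ and $\theta=10^{-4}\min\{1,\eta\}$. We first treat a model operator with $\sigma_1=\dots=\sigma_d=1$ and take $\delta=1$. Let
$$x=z:=\frac3{2\sqrt d}\sum_{n\le d}u_n\quad\text{with probability }\tfrac12,\qquad x=\theta u_n\quad\text{with probability }\tfrac1{2d}\quad(n\le d).$$
For $n\le d$ we have $\Pi_n\ge1/d$, and therefore
$$\frac{(\mathbb E|x_n|^p)^{1/p}}{\Pi_n^{1/2}}\le\frac32+\theta d^{1/2-1/p}\le\frac32+\frac K{10}\le K .$$
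Thus Assumption 1 holds.

Fix a training set, and let $S$ be the set of indices $n$ for which $\theta u_n$ occurs in it. Let $g$ be any empirical minimizer, and put $r=\|g\|_\infty$. Comparison with the zero filter gives $r\le3/2$. We claim that
$$F(g)-F^*\ge\frac{\theta|S|}{5d}. \tag{18}$$

**Step 1: population bounds.** For $t\in[0,1]$, the constant filter $t$ has risk
$$\psi(t)=\tfrac18(3-t)^2+\tfrac12\big(t+\theta(1-t)\big)^2 .$$
This quadratic attains its minimum over $\mathbb R$ in $[0,1]$. Hence $\psi\ge F^*$ on $\mathbb R$, and
$$F^*\le\psi(3/5)\le0.9+\theta/4<1 .$$
Perturbing against the direction of the measurement, and using (5), gives
$$L(g,z)\ge\frac1{4d}\sum_{n\le d}(3-g_n)^2,\qquad L(g,\theta u_n)\ge\max\big\{r^2,(g_n+\theta(1-g_n))^2\big\}.$$
It follows that
$$F(g)\ge F^*+\frac1{2d}\sum_{n\le d}\Big(r^2-\big(g_n+\theta(1-g_n)\big)^2\Big)_+, \tag{19}$$
and also that
$$F(g)\ge\tfrac18(3-r)^2+\tfrac12r^2=0.9+\tfrac58(r-0.6)^2 .$$
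If $r\notin[0.4,0.8]$, the last inequality gives $F(g)-F^*\ge0.025-\theta/4\ge\theta$, and (18) follows. We may thus assume $r\in[0.4,0.8]$.

**Step 2: overfitting.** Let $n\in S$. By Theorem 2, $g_n\ge0$. We show that $g_n\le r-2\theta$. Suppose otherwise, and replace $g_n$ by $g_n'=r-400\theta>0$. The norm of the filter does not increase, so all multipliers admissible for $g$ in (7) remain admissible for $g'$.

Before the change, $g_n(1-g_n)\ge1/7$ and $r^2-g_n^2\le4\theta$. By (7),
$$L(g,\theta u_n)\ge r^2+\min_{t\ge0}\Big\{t+\frac{\theta^2}{49(t+4\theta)}\Big\}=r^2+\frac\theta{196}.$$
After the change, the multiplier $r^2$ gives
$$L(g',\theta u_n)\le r^2+\frac{\theta^2r^2}{r^2-g_n'^2}\le r^2+\frac\theta{400}.$$
The loss at this sample therefore decreases by at least $\theta/400$. By (7), the losses at $\theta u_k$ with $k\ne n$ do not increase.

The function $\phi_n(\cdot,\lambda)$ is convex, being a supremum of convex functions, and its derivative at zero is $-2$. Its derivative is thus at least $-2$ on $[0,\sqrt\lambda)$. Hence the loss at $z$ increases by at most $2z_n^2\cdot400\theta=1800\theta/d$. Altogether,
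$$\hat F(g')-\hat F(g)\le-\frac\theta{400m}+\frac{1800\theta}d<0,$$
which contradicts minimality.

For $n\in S$ we now have $0\le g_n+\theta(1-g_n)\le r-\theta$. The corresponding summand in (19) is at least $r\theta\ge0.4\theta$. This proves (18).

**Step 3: transfer to the given operator.** Place the same distribution on $u_{N+1},\dots,u_{N+d}$ and take $\delta=\sigma_{N+1}$. Dividing $A$ and $\delta$ by $\sigma_{N+1}$, and multiplying the filter by this number, leaves the loss unchanged. After this rescaling the budget is one, and the singular values in the block tend to one as $N\to\infty$.

For $x$ supported on the block, (7) shows that the loss depends on the filter only through its block coefficients and $r$. We may therefore evaluate it with one coefficient outside the block equal to $r$, which gives
$$\max_{e\in\mathbb R^d,\ \|e\|\le1}\Big\{\sum_{n\text{ in the block}}(g_ne_n-b_n)^2+r^2(1-\|e\|^2)\Big\}.$$
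This expression is jointly continuous in $r$, the block coefficients and the block singular values. All empirical and population minimizers lie in the compact parameter set $|g_n|\le r\le3/2$. As $N\to\infty$, the optimal risk therefore converges to that of the model, and every limit point of empirical minimizers is an empirical minimizer of the model.

There are only finitely many possible training sets. By (18), for sufficiently large $N$, every training set and every empirical minimizer thus satisfy $\mathcal E(\hat g)\ge\theta|S|/(10d)$. Finally,
$$\mathbb E|S|=d\Big(1-\big(1-\tfrac1{2d}\big)^m\Big)\ge\frac m4 .$$
Hence $\mathbb E\,\mathcal E(\hat g)\ge\theta m/(40d)$, which is a universal positive multiple of $\min\{1,\eta\}$. ∎
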